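# Smooth On-Policy Surrogates for Unichain Average Reward: A Renewal Dichotomy and the Limits of Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounting removes the suboptimal stationary points of average reward at the price of an error floor or, for rational models, an exponentially large constant. We ask whether another objective can do better. Fix a finite unichain kernel with at least two actions and no permanently transient state, and allow any $C^1$, $[0,1]$-valued function of the policy and its induced reward vector. Some such objective has only average-optimal stationary points, for every reward, if and only if some state is recurrent under every policy. Without such a state, the best gradient-domination constant of a reward-monotone objective with error floor $\varepsilon$ is $\Theta(1/(\varepsilon\log(1/\varepsilon)))$ for each fixed kernel, whereas discounting gives $\Theta(1/\varepsilon)$. For objectives that see only the induced chain and rewards, exactness on all rapidly mixing two-action MDPs with $S\ge4$ states and denominator $m\ge1000S$ forces a constant $\Omega((m/(16S))^{S-2})$. Discounting attains $O(S(3m)^{S+1})$.

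## 1 Introduction

In a continuing task, the quantity of interest is the average reward. Its policy gradient, however, vanishes at every state that the current policy leaves transient. A Markov decision process (MDP) can therefore have suboptimal stationary points even when each policy has a single recurrent class.

Anonymous (2026) overcomes this problem by using the discounted return as a surrogate. Discount-Guided Policy Gradient (DGPG) accepts an error of order $1-\gamma$ and sends the discount $\gamma$ to one, while its discounted optimization constant grows like $(1-\gamma)^{-1}$. Blackwell Policy Mirror Ascent (BPMA) removes the error for rational models, but uses $1-\gamma<10^{-31000}$ on that paper's 30-state examples. The paper asks for less conservative discounts. We ask whether these costs come from discounting at all, or whether other surrogates must pay them too.

There are many candidates: mixtures of discounts, finite horizons, gain plus a multiple of the bias, and smooth policy regularizers. All of them see the reward only through the vector of rewards that the current policy collects. We allow every continuously differentiable objective with this property, and we let it depend arbitrarily on the transition kernel.

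The answer depends on whether there is a *renewal state*, meaning a state that is recurrent under every policy. An exact surrogate must increase when the relative value of a transient state is raised. Without a renewal state, each state can be made transient in turn, and suitable raises add up to a constant vector. Adding a constant to the relative values changes nothing, yet the surrogate must have increased. Allowing an error floor $\varepsilon$ turns this contradiction into a lower bound, because each such tour then uses only $O(\varepsilon\log(1/\varepsilon))$ of the available range of average rewards.

**Contributions.** The first two results hold for every finite all-policy unichain kernel with at least two actions and no state that is transient under all policies.

- **Renewal dichotomy.** A surrogate whose stationary points are average-optimal for every reward exists exactly when there is a renewal state (Theorem 1).
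- **The optimal tradeoff.** Without a renewal state, the best domination constant of a reward-monotone surrogate has order $1/(\varepsilon\log(1/\varepsilon))$. Discounting is suboptimal by exactly a logarithmic factor (Theorem 2).
- **Exponential cost of exactness.** A function of the induced chain and rewards that is exact for all rapidly mixing two-action models with denominator $m$ has best constant between $m^{S-2}$ and $m^{S+1}$, up to factors depending only on $S\ge4$ (Theorem 3).

These are bounds on objectives. They are not lower bounds on the iteration count of arbitrary algorithms.

### 1.1 Related work

**Average-reward policy optimization.** Kumar et al. (2025) and Arda & Eryilmaz (2026) analyze ergodic MDPs through mismatch coefficients, and the latter also give a lower bound for mirror descent. Lee & Ryu (2026) handle multichain MDPs by clipping the policy. Discounted gradient domination is standard (Agarwal et al., 2021). These works study a given objective, whereas our lower bounds range over all objectives in a class.

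**Discounted reductions.** Grand-Clément & Petrik (2023) and Gaubert et al. (2025) bound the Blackwell discount for rational data. Allamigeon et al. (2026, Theorem 4.8) construct MDPs with $S$ states and transition denominator $m$ whose Blackwell horizon is at least $m^{S-1}$. Theorem 3 shows that a comparable cost remains when discounting is abandoned. Akian & Gaubert (2013) reduce mean-payoff problems with a renewal state exactly to discounted ones. The positive half of Theorem 1 is a version of that idea, and our contribution there is the converse.

**Impossibility of surrogates.** Our question resembles the study of calibrated losses in supervised learning (Calauzènes et al., 2012). Improvement cycles are the known obstruction to ordinal potentials in games (Voorneveld & Norde, 1997). Our cycle is built from potential-based reward shaping (Ng et al., 1999).

**Organization.** Section 2 defines surrogates and certificates. Sections 3–5 state the three theorems. All proofs are in the appendices.

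## 2 Setting and certificates

Fix a kernel $P$ on finite state and action sets $\mathcal S$ and $\mathcal A$, with $S=|\mathcal S|$ and rows $P_{s,a}$. Let $\Pi$ be the set of stationary randomized policies and $\pi^\circ$ the uniform policy. A policy $\pi$ and a reward $r$ induce a matrix $P_\pi$ and a vector $r_\pi$. We write $e_s$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.

**Assumption 1.** *Every $P_\pi$ has one recurrent class, $|\mathcal A|\ge2$, and $P_{\pi^\circ}$ is irreducible.*

The last condition excludes only states that are transient under every policy. Such states affect no average reward.

**Gain and bias.** Let $d^\pi$ be the stationary distribution. Define

$$\lambda^\pi(s,a)=d^\pi(s)\pi(a\mid s),\qquad J_r(\pi)=\langle\lambda^\pi,r\rangle,\qquad J_r^\star=\max_\pi J_r(\pi),\qquad \Delta_r=J_r^\star-J_r.$$

Put $\lambda_{\min}(\pi)=\min_{s,a}\lambda^\pi(s,a)$ and $p=\lambda_{\min}(\pi^\circ)>0$.

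With $E_\pi=\mathbf 1(d^\pi)^\top$, the deviation matrix $D_\pi=(I-P_\pi+E_\pi)^{-1}-E_\pi$ satisfies (Puterman, 1994)

$$D_\pi E_\pi=E_\pi D_\pi=0,\qquad D_\pi(I-P_\pi)=(I-P_\pi)D_\pi=I-E_\pi.$$

Both $d^\pi$ and $D_\pi$ extend smoothly to a neighborhood of $\Pi$. Let $H=\max_\pi\|D_\pi\|_\infty$ and $K=2SH+1$. The bias is $h^\pi=D_\pi r_\pi$, and the advantage is

$$A^\pi(s,a)=r(s,a)-J_r(\pi)+P_{s,a}h^\pi-h^\pi(s).$$

The performance-difference identity reads $J_r(\pi')-J_r(\pi)=\langle\lambda^{\pi'},A^\pi\rangle$.

**Surrogates.** A *surrogate* is a function $\Phi:\Pi\times[0,1]^S\to[0,1]$ with a $C^1$ extension to a neighborhood of its domain. It may depend on $P$ in any way. For a reward $r$, set

$$\Phi_r(\pi)=\Phi(\pi,r_\pi),\qquad \mathcal F_r(\pi)=\max_{\pi'\in\Pi}\langle\nabla\Phi_r(\pi),\pi'-\pi\rangle .$$

A *stationary point* is a policy with $\mathcal F_r(\pi)=0$, or equivalently a fixed point of projected gradient ascent. Some restriction on access to $r$ is necessary, since otherwise the objective could simply measure distance to an optimal policy.

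**Definition 1.** *A surrogate has a $(\Lambda,\varepsilon)$-certificate, with $\Lambda>0$, if*

$$\Delta_r(\pi)\le\Lambda\,\mathcal F_r(\pi)+\varepsilon\qquad\text{for all }\pi\in\Pi,\ r\in[0,1]^{\mathcal S\times\mathcal A}.\tag{1}$$

We call $\Lambda$ the domination constant and $\varepsilon$ the error floor. The range $[0,1]$ prevents $\Lambda$ from being reduced by rescaling.

The benchmark is the discounted return $J_\gamma(\pi)=\frac{1-\gamma}{S}\mathbf 1^\top V_\gamma^\pi$, where $V_\gamma^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. The following lemma combines discounted gradient domination with the additive bound used by Anonymous (2026).

**Lemma 1 (Discounting).** *The surrogate $J_\gamma$ has an $\big(S/(1-\gamma),\,4H(1-\gamma)\big)$-certificate.*

## 3 Exact surrogates and renewal states

Assumption 1 is in force throughout Sections 3 and 4.

### 3.1 Anchored objectives

For a state $y$, let $v_y^\pi=D_\pi^\top(\mathbf 1-Se_y)$. Then $(v_y^\pi)^\top r_\pi=\sum_s\big(h^\pi(s)-h^\pi(y)\big)$ is the total bias measured from $y$. For $t\in\mathbb R^S$, put

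$$w_t^\pi=d^\pi+\sum_y t_yv_y^\pi .$$

**Lemma 2 (Anchoring).** *We have $\mathbf 1^\top v_y^\pi=0$ and $\|v_y^\pi\|_1\le K$. If $d^\pi(y)>0$, then*

$$v_y^\pi\ge\mathbf 1-\frac{K}{d^\pi(y)}\,d^\pi.\tag{2}$$

*If $w_t^\pi\ge\omega\mathbf 1$ with $\omega\ge0$, then for any real reward $r$, the stationarity gap of $\pi'\mapsto(w_t^{\pi'})^\top r_{\pi'}$ at $\pi$ is at least $\omega\Delta_r(\pi)$.*

### 3.2 The obstruction

Call $r^{g,h}(s,a)=g+h(s)-P_{s,a}h$ a *flat reward*. Under it, every policy has average reward $g$. A surrogate could in principle still prefer some policies to others. The next lemma shows that accuracy on nearby rewards limits this preference.

**Lemma 3 (Pinning).** *Suppose that, for every reward in $[0,1]^{\mathcal S\times\mathcal A}$, every stationary point of $\Phi_r$ has $\Delta_r\le\varepsilon$. Let $\bar r$ be a flat reward with values in $[1/4,3/4]$, and let $\lambda_{\min}(\pi)>4\varepsilon$. Then $\pi$ is a stationary point of $\Phi_{\bar r+\alpha}$ for some $\alpha$ with*

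$$\alpha_\pi=0,\qquad \|\alpha\|_\infty\le\varepsilon/\lambda_{\min}(\pi).$$

The second ingredient concerns the kernel alone.

**Lemma 4 (Transient visits generate the constants).** *Suppose there is no renewal state. For each $s$, choose a policy $\sigma_s$ whose recurrent class $C_s$ omits $s$, and make it uniform outside $C_s$. Let $f_s(x)$ be the expected number of visits to $s$ from $x$ under $\sigma_s$. Then there are $c_s\ge0$ with*

$$\sum_s c_sf_s=\mathbf 1.\tag{3}$$

*Moreover, there is $\rho\in(0,1]$ such that $\pi_s^\delta=(1-\delta)\sigma_s+\delta\pi^\circ$ satisfies $\lambda_{\min}(\pi_s^\delta)\ge\rho\delta$ for all $s$ and all $\delta\in[0,1]$.*

### 3.3 The dichotomy

**Theorem 1 (Renewal dichotomy).** *Suppose Assumption 1 holds.*

*(a) If $y$ is a renewal state and $d_y=\min_\pi d^\pi(y)$, then*

$$\Phi_r(\pi)=J_r(\pi)+\frac{d_y}{K}\sum_s\big(h^\pi(s)-h^\pi(y)\big)$$

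*defines a surrogate with a $(K/d_y,0)$-certificate.*

*(b) If there is no renewal state, then for every surrogate there are a reward $r\in[0,1]^{\mathcal S\times\mathcal A}$ and a policy $\pi$ with $\mathcal F_r(\pi)=0$ and $\Delta_r(\pi)>0$.*

Appendix B proves the three lemmas and the theorem.

**Interpretation.** The hub in both experiments of Anonymous (2026) is a renewal state. By part (a), the suboptimal local maxima there can be removed with no discount and no error floor.

For part (b), take three states and let each state choose which of the other two to move to. Every recurrent class has at least two states, so the kernel is unichain, but each state can be avoided. No surrogate is exact even on this kernel.

## 4 The optimal tradeoff without a renewal state

Write $u$ for the second argument of $\Phi$. Call $\Phi$ *oriented* if $\nabla_u\Phi\ge0$ at the single point $(\pi^\circ,\frac12\mathbf 1)$. Every surrogate that is nondecreasing in $u$ is oriented.

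### 4.1 A surrogate with a moving anchor

When no fixed anchor exists, we let the anchor follow the well-visited states. Given $\varepsilon$, set

$$\beta=\frac{\varepsilon}{2S},\qquad b=\sqrt\beta,\qquad \kappa=\frac{\beta}{4K}.$$

For a vector of state bonuses $B\in[\beta,b]^S$, put $t_y=\log(b/B_y)$. Define

$$G(\pi,u,B)=(w_{\kappa t}^\pi)^\top(u+B)+\beta\sum_yt_y,\qquad \Phi(\pi,u)=\tfrac12\min_{B\in[\beta,b]^S}G(\pi,u,B).\tag{4}$$

At the minimum, rarely visited states receive the largest bonus and no anchor weight. A well-visited state receives anchor weight of order $\varepsilon\log(1/\varepsilon)$, while the mean bonus stays below $\varepsilon$.

### 4.2 Matching bounds

**Theorem 2 (Optimal tradeoff).** *Suppose Assumption 1 holds and there is no renewal state. There are $c_P,\varepsilon_P>0$, depending only on $P$, such that the following hold for $0<\varepsilon\le\varepsilon_P$.*

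*(a) Every oriented surrogate with a $(\Lambda,\varepsilon)$-certificate has*

$$\Lambda\ge\frac{c_P}{\varepsilon\log(1/\varepsilon)}.$$

*(b) The function (4) is a surrogate, is increasing in $u$, and has a $(\Lambda,\varepsilon)$-certificate with*

$$\Lambda=\frac{64SK}{\varepsilon\log(2S/\varepsilon)}.$$

*(c) For every $\gamma\in(0,1)$, any $(\Lambda,\varepsilon)$-certificate for $J_\gamma$ has $\Lambda\ge c_P/\varepsilon$. A suitable $\gamma$ attains $\Lambda=4SH/\varepsilon$.*

The proof is in Appendix C.

**Interpretation.** DGPG's schedule balances an error floor of order $1-\gamma$ against a constant of order $(1-\gamma)^{-1}$. On every kernel covered by the theorem, changing to another oriented surrogate can improve the product $\Lambda\varepsilon$ by a logarithmic factor and no more. We do not claim that (4) gives a faster algorithm, since running time also depends on smoothness.

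## 5 The cost of exactness on rational models

BPMA escapes Theorem 1(b) by requiring exactness only for data with a known denominator. Let $\mathcal M(S,m)$ be the class of all-policy unichain MDPs with $S$ states, two possibly identical actions per state, probabilities and rewards in $\frac1m\mathbb Z\cap[0,1]$, and $H\le8$.

A *model-independent surrogate* is a $C^1$, $[0,1]$-valued function $\Psi$ of a unichain stochastic matrix and a vector in $[0,1]^S$. It may depend on $S$ and $m$. On a given MDP it defines the objective $\pi\mapsto\Psi(P_\pi,r_\pi)$. BPMA's objective has this form once its reward-numerator parameter is set to the upper bound $m$.

**Theorem 3 (Exponential domination constant).** *Let $S\ge4$ and $m\ge1000S$. If a model-independent surrogate satisfies $\Delta_r(\pi)\le\Lambda\mathcal F_r(\pi)$ for every policy of every MDP in $\mathcal M(S,m)$, then*

$$\Lambda\ge\frac1{100}\Big(\frac{m}{16S}\Big)^{S-2}.$$

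*Conversely, $J_\gamma$ with $1-\gamma=(3m)^{-S-1}/200$ satisfies this inequality with $\Lambda=400S(3m)^{S+1}$.*

The proof is in Appendix D.

**Interpretation.** The discount used by BPMA is conservative, but no model-independent objective can make the exact domination constant subexponential. The lower bound needs no monotonicity. Unlike Theorems 1 and 2, it does require that the objective is not tailored to the kernel.

## 6 Conclusion

For smooth on-policy surrogates under Assumption 1, a renewal state is precisely what permits exact average-reward optimization through stationary points. Without one, discounting is within a logarithmic factor of the best oriented surrogate, and that factor can be gained. Exactness on rational data is exponentially expensive for all model-independent surrogates. Two questions remain open: the sharp dependence of Theorem 2 on the kernel, and whether the stationary point in Theorem 1(b) can always be taken to be a local maximum.

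## A Proof for discounting

*Proof of Lemma 1.* The matrix

$$M=(I-\gamma P_\pi)^{-1}(I-P_\pi)=I-(1-\gamma)P_\pi(I-\gamma P_\pi)^{-1}$$

has $\|M\|_\infty\le2$. Since $r_\pi=J_r(\pi)\mathbf 1+(I-P_\pi)h^\pi$ and $h^\pi=(I-P_\pi)D_\pi h^\pi$,

$$V_\gamma^\pi-\frac{J_r(\pi)}{1-\gamma}\mathbf 1=Mh^\pi=h^\pi-(1-\gamma)P_\pi MD_\pi h^\pi.\tag{5}$$

The first equality gives $|J_\gamma-J_r|\le2H(1-\gamma)$.

Let $A_\gamma^\pi$ be the discounted advantage, $V_\gamma^\star$ the optimal value vector, and $d_\gamma^\pi\ge\frac{1-\gamma}{S}\mathbf 1$ the normalized discounted occupancy. The policy-gradient formula gives $\mathcal F_r(\pi)=\sum_sd_\gamma^\pi(s)\max_aA_\gamma^\pi(s,a)$, a sum of nonnegative terms. Together with the discounted performance-difference identity, this yields

$$(1-\gamma)\|V_\gamma^\star-V_\gamma^\pi\|_\infty\le\max_{s,a}A_\gamma^\pi(s,a)\le\frac{S}{1-\gamma}\mathcal F_r(\pi).\tag{6}$$

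The left side bounds the optimality gap of $J_\gamma$, which is within $4H(1-\gamma)$ of $\Delta_r(\pi)$. □

## B Proofs for the renewal dichotomy

### B.1 Anchoring

*Proof of Lemma 2.* The identities for $D_\pi$ give

$$\mathbf 1^\top v_y^\pi=0,\qquad \|v_y^\pi\|_1\le2SH,\qquad (I-P_\pi)^\top v_y^\pi=\mathbf 1-Se_y.\tag{7}$$

Suppose $d^\pi(y)>0$. Let $n(x)$ be the expected number of visits to $x$ before hitting $y$, summed over all $S$ starting states. Flow balance gives $(I-P_\pi)^\top n=\mathbf 1-Se_y$. Hence $v_y^\pi=n-Td^\pi$ for a scalar $T$. Since $n(y)=0$, we have $T\le2SH/d^\pi(y)$. For $x\ne y$, (2) follows from $n(x)\ge1$. At $y$, it follows from $v_y^\pi(y)\ge-2SH=1-K$.

By (7), $\mathbf 1^\top w_t^{\pi'}=1$, and $(I-P_{\pi'})^\top w_t^{\pi'}$ does not depend on $\pi'$. Substituting $r_{\pi'}=(A^\pi)_{\pi'}+J_r(\pi)\mathbf 1+(I-P_{\pi'})h^\pi$ therefore gives

$$(w_t^{\pi'})^\top r_{\pi'}-(w_t^\pi)^\top r_\pi=(w_t^{\pi'})^\top(A^\pi)_{\pi'}.$$

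As $(A^\pi)_\pi=0$, the stationarity gap equals $\sum_sw_t^\pi(s)\max_aA^\pi(s,a)$. Each maximum is nonnegative, so this is at least $\omega\max_{s,a}A^\pi(s,a)\ge\omega\Delta_r(\pi)$. □

### B.2 Pinning

**Conditioning.** Let $\pi$ give positive probability to every action. Obtain $\pi'$ by conditioning $\pi(\cdot\mid s)$ on a nonempty set $U$ of actions. The mean return time to $s$ is

$$1/d^\pi(s)=\sum_a\pi(a\mid s)T_a,\tag{8}$$

where $T_a>0$ does not depend on the policy at $s$. Consequently,

$$d^{\pi'}(s)\ge d^\pi(s)\,\pi(U\mid s).\tag{9}$$

**Test rewards.** For any policy $\pi$ and state $s$, choose $a$ with $\pi(a\mid s)\le1/2$. Define

$$\tau(s,a')=\frac{1_{\{a'=a\}}-\pi(a\mid s)}{8(1-\pi(a\mid s))},$$

and let $\tau$ vanish at other states. Applying (9) to $\pi^\circ$ with $U=\{a\}$ gives the last of the properties

$$\tau_\pi=0,\qquad \|\tau\|_\infty=1/8,\qquad J_\tau^\star\ge p/8.\tag{10}$$

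If $\pi$ is deterministic, then $\tau\ge0$.

*Proof of Lemma 3.* Let $\mathcal E=\{\alpha:\alpha_\pi=0\}$. We first show that

$$J_\alpha^\star\ge\lambda_{\min}(\pi)\|\alpha\|_\infty\qquad(\alpha\in\mathcal E).\tag{11}$$

For $\alpha\ne0$, take a state $s$ at which $\|\alpha\|_\infty$ is attained, and condition on $U=\{a:\alpha(s,a)>0\}$. By (9), the resulting gain is at least $\sum_{a\in U}\lambda^\pi(s,a)\alpha(s,a)$. The positive and negative parts of $\alpha(s,\cdot)$ have equal $\lambda^\pi$-weighted sums. The gain therefore dominates every $\lambda^\pi(s,a)|\alpha(s,a)|$, which proves (11).

Let $\mathcal B=\{\alpha\in\mathcal E:\|\alpha\|_\infty\le1/4\}$. By Brouwer's theorem, the continuous map

$$(\alpha,\sigma)\mapsto\Big(\mathrm{Proj}_{\mathcal B}(\alpha-\lambda^\sigma),\ \mathrm{Proj}_\Pi\big(\sigma+\nabla\Phi_{\bar r+\alpha}(\sigma)\big)\Big)$$

has a fixed point in $\mathcal B\times\Pi$. At this point, $\alpha$ minimizes $\langle\lambda^\sigma,\cdot\rangle$ over $\mathcal B$, so $J_\alpha(\sigma)\le0$. Also, $\sigma$ is a stationary point of $\Phi_{\bar r+\alpha}$. Since $\bar r$ is flat, the hypothesis gives $J_\alpha^\star\le J_\alpha(\sigma)+\varepsilon\le\varepsilon$. By (11),

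$$\|\alpha\|_\infty\le\varepsilon/\lambda_{\min}(\pi)<1/4.$$

Thus $\alpha$ lies in the relative interior of $\mathcal B$, and $\lambda^\sigma$ is orthogonal to $\mathcal E$. This means that $\lambda^\sigma(s,\cdot)=d^\sigma(s)\pi(\cdot\mid s)$ for all $s$. Hence $d^\sigma$ is invariant under $P_\pi$. It follows that $d^\sigma=d^\pi>0$, and so $\sigma=\pi$. □

### B.3 Transient visits

*Proof of Lemma 4.* Changing a policy outside its recurrent class preserves that class, so the policies $\sigma_s$ exist. We have $f_s\ge0$, $f_s=0$ on $C_s$, and

$$(I-P_{\sigma_s})f_s=e_s.\tag{12}$$

Let $F$ have columns $f_s$, and write $(I-P_{\pi^\circ})F=I-N$. Outside $C_s$, column $s$ of the left side equals $e_s$, because $\sigma_s$ is uniform there. On $C_s$, it equals $-P_{\pi^\circ}f_s\le0$. Thus $N\ge0$.

Moreover, $(d^{\pi^\circ})^\top N=(d^{\pi^\circ})^\top$. So $N$ maps the compact convex set $\{c\ge0:(d^{\pi^\circ})^\top c=1\}$ into itself and has a fixed point $c$ there. Then $(I-P_{\pi^\circ})Fc=0$, and irreducibility makes $Fc$ constant. The constant is positive because $f_s(s)\ge1$. Rescaling $c$ proves (3).

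For $x\in C_s$, the mass $d^{\pi_s^\delta}(x)$ is continuous and positive for $\delta\in[0,1]$, hence bounded below. Each action at $x$ has probability at least $\delta/|\mathcal A|$.

For $x\notin C_s$, take a shortest path from $C_s$ to $x$ in the graph of $P_{\pi^\circ}$. Under $\pi_s^\delta$, its first transition retains at least a $\delta$ fraction of its probability, and the other transitions are unchanged. The stationary mass at $x$ is thus at least a constant times $\delta$, and each action there has probability $1/|\mathcal A|$. This gives $\rho$. □

### B.4 The dichotomy

*Proof of Theorem 1.* **Part (a).** Compactness gives $d_y>0$. Take $t=(d_y/K)e_y$. By Lemma 2, $w_t^\pi$ is a probability vector with all entries at least $d_y/K$. Hence $\Phi(\pi,u)=(w_t^\pi)^\top u$ takes values in $[0,1]$, and the same lemma gives the certificate.

**Part (b).** Suppose all stationary points are optimal for all rewards. By Lemma 3 with $\varepsilon=0$, every positive policy is a stationary point for $r^{1/2,h}$ when $h$ is near zero. By continuity,

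$$\phi(h)=\Phi\big(\pi,\tfrac12\mathbf 1+(I-P_\pi)h\big)$$

does not depend on $\pi\in\Pi$. Put $w(\pi)=\nabla_u\Phi(\pi,\frac12\mathbf 1)$ and $\xi=\nabla\phi(0)$. Then $\xi^\top=w(\pi)^\top(I-P_\pi)$ for every $\pi$. In particular, $\xi^\top\mathbf 1=0$.

Fix $\pi$ and $s$, and use the reward $\frac12+\tau$. By (10), $\pi$ is suboptimal. The derivative of the objective at $\pi$ toward $\pi'$ is $w_s(\pi)\tau_{\pi'}(s)$. Since $\pi$ is not a stationary point, $w_s(\pi)\ne0$. When $\pi$ is deterministic, $\tau\ge0$ forces $w_s(\pi)>0$. As $\Pi$ is connected, $w_s>0$ everywhere.

By (12), $\xi^\top f_s=w_s(\sigma_s)>0$. Equation (3) now gives $0=\xi^\top\mathbf 1=\sum_sc_s\,\xi^\top f_s>0$, a contradiction. □

## C Proofs for the optimal tradeoff

### C.1 Lower bound for oriented surrogates

*Proof of Theorem 2(a).* Let $\delta_0=32\varepsilon/(p\rho)$, and take $\varepsilon$ small enough that $\delta_0<1$. We construct a piecewise smooth path of triples $(\pi,g,h)$, starting at $(\pi^\circ,\frac12,0)$, on which

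$$\pi=\pi_s^\delta\ \text{ for some } s \text{ and } \delta\in[\delta_0,1],\qquad g\in[\tfrac12,\tfrac58],\qquad \max h-\min h\le\tfrac18.\tag{13}$$

We track $\psi=\Phi(\pi,r_\pi^{g,h})$ and $w=\nabla_u\Phi(\pi,r_\pi^{g,h})$.

**Sensitivity to rewards.** At each point satisfying (13), Lemma 3 supplies $\alpha$ with $\|\alpha\|_\infty\le\varepsilon/(\rho\delta)\le p/32$. Because $\pi$ is interior, all tangent derivatives of $\Phi_{r^{g,h}+\alpha}$ vanish there. For any admissible perturbation $\alpha'$ with $\alpha'_\pi=0$ and any tangent direction $\dot\pi$, the chain rule gives

$$\langle\nabla\Phi_{r^{g,h}+\alpha'}(\pi),\dot\pi\rangle=\sum_xw_x\big\langle\dot\pi(\cdot\mid x),(\alpha'-\alpha)(x,\cdot)\big\rangle.\tag{14}$$

Take $\alpha'=\alpha+\tau$, with $\tau$ the test reward at state $x$. The total reward lies in $[0,1]$. The stationarity gap is at most $|w_x|/8$, and the optimality gap is at least $p/8-p/32$. Since $\varepsilon\le p/32$, the certificate gives $|w_x|\ge p/(2\Lambda)$. The vector $w$ is continuous along the path and nonnegative at its start. Hence

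$$w\ge\frac{p}{2\Lambda}\mathbf 1\tag{15}$$

throughout. Taking $\alpha'=0$ in (14) gives

$$\dot\psi=\sum_xw_x\Big[\dot g+\big((I-P_\pi)\dot h\big)(x)-\big\langle\dot\pi(\cdot\mid x),\alpha(x,\cdot)\big\rangle\Big].\tag{16}$$

This identity holds pointwise, so $\alpha$ need not vary continuously.

**One tour.** For each state $s$ in turn, make three moves.

1. Keep $h$ fixed and decrease $\delta$ from $1$ to $\delta_0$, with $\dot g=2\varepsilon|\dot\delta|/(\rho\delta)$. Since $\|\dot\pi(\cdot\mid x)\|_1\le2|\dot\delta|$, every bracket in (16) is nonnegative.

2. Keep $\pi=\pi_s^{\delta_0}$ fixed for unit time, with $\dot h=c_sf_s/8$ and $\dot g=\delta_0$. By (12) and $0\le c_sf_s\le\mathbf 1$,
$$(I-P_\pi)\dot h=\tfrac{c_s}8e_s+\delta_0(P_{\sigma_s}-P_{\pi^\circ})\dot h\ge\tfrac{c_s}8e_s-\delta_0\mathbf 1 .$$
By (15) and (16), $\psi$ increases by at least $pc_s/(16\Lambda)$.

3. Return $\delta$ to $1$ by the rule in move 1. Again $\psi$ does not decrease.

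A tour raises $\psi$ by at least $p\|c\|_1/(16\Lambda)$. It raises $g$ by

$$\Gamma=S\Big(\delta_0+\frac{4\varepsilon}{\rho}\log\frac1{\delta_0}\Big).$$

**Repeating the tour.** By (3), each coordinate of $h$ increases monotonically by exactly $1/8$ during a tour. So $h$ is constant between tours, and its span never exceeds $1/8$. We can therefore make $\lfloor1/(8\Gamma)\rfloor$ tours within (13). Since $\psi\in[0,1]$,

$$\Lambda\ge\frac{p\|c\|_1}{16}\Big\lfloor\frac1{8\Gamma}\Big\rfloor .$$

For fixed $P$, we have $\Gamma=O(\varepsilon\log(1/\varepsilon))$, which proves the claim. □

### C.2 The moving anchor

*Proof of Theorem 2(b).* Assume $\varepsilon\le1/(8S^3)$, and put $L=\log(1/b)$, so that $0\le t_y\le L$. Then

$$b\le\frac1{4S^2},\qquad L\ge2\log(2S),\qquad bSL\le S\sqrt b\le1 .$$

Abbreviate $d=d^\pi$, $v_y=v_y^\pi$, and $w=w_{\kappa t}^\pi$. Let $k_y=\beta+\kappa v_y^\top(u+B)$. Lemma 2 gives

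$$\frac\beta2\le k_y\le\frac{3\beta}2,\qquad \|w-d\|_\infty\le\kappa SLK\le\frac{\beta}{4b}.\tag{17}$$

**Differentiability.** We have $G=d^\top(u+B)+\sum_yt_yk_y$. Its second derivative in $B$ along the direction $\dot B_y=B_yz_y$ is

$$\sum_yk_yz_y^2-2\kappa\sum_yz_y\,v_y^\top\dot B\ \ge\ \frac\beta2\|z\|_2^2-\frac{\beta b}2\|z\|_1\|z\|_\infty\ \ge\ \frac\beta4\|z\|_2^2 .$$

The minimizer is therefore unique. By compactness, this remains true for $(\pi,u)$ in a neighborhood of the domain.

Danskin's theorem (1967) states that the minimum of a $C^1$ function over a fixed compact set is $C^1$ where the minimizer is unique, with gradient equal to the partial gradient at that minimizer. So $\Phi$ is $C^1$, and we may differentiate it with $B$ held fixed. From now on, $B$ denotes the minimizer.

**Optimality conditions.** We have $B_y\,\partial G/\partial B_y=B_yw(y)-k_y$.

If $t_y>0$, then $B_y<b$, so $B_yw(y)\ge k_y$. By (17), $d(y)\ge\beta/(4b)$.

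If $B_y>\beta$, then $B_yw(y)\le k_y$. By (17),

$$B_yd(y)\le2\beta.\tag{18}$$

Inequality (18) also holds when $B_y=\beta$.

**Positive weights.** Some state has $d(y)\ge1/S$. For that state, (18) gives $t_y\ge L-\log(2S)\ge L/2$. Applying (2) to every state with $t_y>0$ yields

$$w\ge\Big(1-\kappa SLK\cdot\frac{4b}\beta\Big)d+\kappa\sum_yt_y\,\mathbf 1=(1-bSL)d+\kappa\sum_yt_y\,\mathbf 1\ge\frac{\kappa L}2\mathbf 1 .$$

Thus $\Phi\ge0$ and $\nabla_u\Phi=w/2>0$. Evaluating $G$ at $B=b\mathbf 1$ gives $\Phi\le(1+b)/2\le1$.

**The certificate.** Apply Lemma 2 to the reward $r(s,a)+B_s$. Using $B\ge0$ and (18),

$$\frac{4}{\kappa L}\mathcal F_r(\pi)\ge\Delta_{r+B}(\pi)\ge\Delta_r(\pi)-d^\top B\ge\Delta_r(\pi)-\varepsilon .$$

Finally, $4/(\kappa L)=64SK/(\varepsilon\log(2S/\varepsilon))$. □

### C.3 The tradeoff for discounting

*Proof of Theorem 2(c).* The upper bound is Lemma 1 with $1-\gamma=\varepsilon/(4H)$.

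For the lower bound, first use the reward $\frac12+\tau$, with $\tau$ the test reward for $\sigma_s$ at $s$. The discounted advantage of $\sigma_s$ is $\tau$, and $d_\gamma^{\sigma_s}(s)\le(1-\gamma)\|f_s\|_\infty$. The certificate gives

$$p-8\varepsilon\le\Lambda(1-\gamma)\|f_s\|_\infty.\tag{19}$$

Next, since there is no renewal state, the transitions depend on the action. Choose $x,y,a,a'$ with $\zeta=P(y\mid x,a)-P(y\mid x,a')>0$. Put $f=e_y/16$ and $h=(I-\gamma P_{\pi^\circ})f$. For $\varepsilon<p/4$, apply Lemma 3 to $\pi^\circ$ and $r^{1/2,h}$.

Under $r^{1/2,h}+\alpha$, the discounted value of $\pi^\circ$ is $(I-P_{\pi^\circ})f$ plus a constant. Its action values at $x$ are therefore $\alpha(x,\cdot)-(1-\gamma)P_{x,\cdot}f$ plus a constant. They are all equal, because $\pi^\circ$ is an interior stationary point. Hence

$$(1-\gamma)\zeta/16\le2\|\alpha\|_\infty\le2\varepsilon/p .$$

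Combining this with (19) proves $\Lambda\ge c_P/\varepsilon$ for small $\varepsilon$. □

## D Proofs for rational models

### D.1 The lower bound

We approximate an endless staircase of biases by rational chains. The step heights cycle through $S-2$ geometric scales. After the lowest state is removed, the remaining steps still contain every scale, which lets us tune the gain with exponentially fine precision.

*Proof of the lower bound in Theorem 3.* Set

$$n=S-2,\qquad q=\Big\lfloor\frac m{15S}\Big\rfloor,\qquad \chi=\frac1{100},\qquad \eta=\frac{\chi q^{1-n}}m,\qquad T=\Big\lfloor\frac1{80\eta}\Big\rfloor .$$

Then $q\ge66$, $q\ge m/(16S)$, and $T\ge1/(100\eta)$. For $0\le t\le T$, let $g_t=\frac12+20\eta t\in[\frac12,\frac34]$.

**The staircase.** Identify the states with the integers modulo $S$. Define heights by $z_0=0$ and $z_{j+1}-z_j=\chi q^{-(j\bmod n)}$. Let $h_t$ assign height $z_j$ to state $j$ for $t\le j\le t+S-1$. Put $x_t=t\bmod S$ and $W_t=\mathcal S\setminus\{x_t\}$.

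The span of $h_t$ is at most $3\chi$, and

$$h_{t+1}=h_t+a_te_{x_t},\qquad \chi\le a_t\le4\chi .$$

For both $h_t$ and $h_{t+1}$, the $n$ consecutive differences within $W_t$ are $\chi,\chi/q,\dots,\chi q^{1-n}$ in some order.

**Rational rows.** A *row* is a pair $(\nu,u)$ consisting of a probability row vector and a reward, with entries in $\frac1m\mathbb Z\cap[0,1]$. A *chain* assigns a row to each state. A row at $s$ *fits* $(g,h)$ if

$$|u+\nu h-h(s)-g|\le\eta .$$

Fix a distribution $\bar\nu_t$ on $W_t$ with denominator $m$ and all entries at least $0.9/S$. Rounding the uniform distribution gives one. A *$t$-row* is a row with

$$\nu=\bar\nu_t+\frac1m\sum_{j=t+1}^{t+n}k_j(e_{j+1}-e_j)^\top,\qquad k_j\in\mathbb Z,\quad |k_j|\le q .$$

It gives no mass to $x_t$, and its entries differ from those of $\bar\nu_t$ by at most $2/(15S)$.

For every $s$ and each $h\in\{h_t,h_{t+1}\}$, some $t$-row fits $(g_t,h)$. To find it, let $u$ be the multiple of $1/m$ nearest to $g_t+h(s)-\bar\nu_th$. Then $|u-g_t|\le4\chi$, and the residual is at most $1/(2m)$. Now go through the scales from largest to smallest, each time choosing the integer that minimizes the remaining residual. The first integer has magnitude at most $50$, and each later one at most $(q+1)/2$. The final residual is at most $\eta/2$.

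Let $X_t$ be a chain of $t$-rows fitting $(g_t,h_t)$. Obtain $Y_t$ by replacing its row at $x_t$ with a $t$-row fitting $(g_t,h_{t+1})$. No $t$-row enters $x_t$, so all rows of $Y_t$ fit $(g_t,h_{t+1})$.

**Mixing and rounding errors.** In every MDP below, all rows give probability at least $1/(2S)$ to each of the $S-2$ states in $W_t\cap W_{t+1}$. These states are always recurrent, and the rows share mass at least $1/4$. Thus every policy is unichain, with $\|P_\pi^k-E_\pi\|_\infty\le2(3/4)^k$. Summing over $k$ gives $H\le8$. Where only one row is specified, both actions use it.

If all rows of a chain fit $(g,h)$, with residual vector $e$, then its gain is within $\eta$ of $g$. Its bias is $h+De$ up to a constant, where $\|De\|_\infty\le8\eta$. Therefore:

> (∗) The difference between the advantages of two rows at the same state is within $16\eta$ of the difference between their values of $u+\nu h$.

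In every MDP of $\mathcal M(S,m)$, a maximizer of the surrogate is a stationary point and hence is average-optimal.

**Rerouting: $\Psi(X_{t+1})\ge\Psi(Y_t)$.** Call the rows of $Y_t$ old and those of $X_{t+1}$ new. They fit $(g_t,h_{t+1})$ and $(g_t+20\eta,h_{t+1})$, respectively. By (∗), each new row has strictly larger advantage than the old row at the same state. This holds with the bias of either chain.

First offer the old rows everywhere, together with the new row at $x_{t+1}$. This state is recurrent under every policy, since the old rows enter it. By (8), the stationary frequency of the new row increases strictly with its probability. By performance difference, so does the gain. The unique optimal chain, $Y_t'$, therefore uses the new row, and $\Psi(Y_t')\ge\Psi(Y_t)$.

Next fix the new row at $x_{t+1}$ and offer both rows elsewhere. Relative to $X_{t+1}$, each old row has negative advantage. An optimal policy must therefore use only new rows on its recurrent states. Those states include $W_t\cap W_{t+1}$, whose new rows reach all of $W_{t+1}$. So $X_{t+1}$ is the unique optimal chain, and $\Psi(X_{t+1})\ge\Psi(Y_t')$.

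**Lifting: $\Psi(Y_t)\ge\Psi(X_t)+\chi/(16S\Lambda)$.** In this step, advantages refer to $X_t$, and $g$ denotes its gain. Let $R_0$ and $R_1$ be the rows of $X_t$ and $Y_t$ at $x_t$. By (∗), the advantage $a$ of $R_1$ is within $18\eta$ of $a_t$. Hence $0.9\chi\le a\le5\chi$.

Put $R_\theta=R_0+\theta(R_1-R_0)$. Then $R_2$ is also a row. Its entries are multiples of $1/m$, its probabilities on $W_t$ are at least $0.9/S-6/(15S)=1/(2S)$, and its reward is within $12\chi$ of $g_t$.

Fix $y\in W_t$ and define an *entry row* at $y$. It gives mass $\lceil m/(2S)\rceil/m$ to each state of $W_t$ and the remaining mass $\mu\ge0.4$ to $x_t$. Choose its reward in $\frac1m\mathbb Z$ so that its advantage $-\omega$ satisfies

$$\mu a<\omega\le\mu a+1/m .$$

This reward is within $9\chi$ of $g_t$, so it lies in $[0,1]$.

For $j\in\{0,1,2\}$, let $M_j\in\mathcal M(S,m)$ consist of $X_t$, the entry row at $y$, and the row $R_j$ at $x_t$. Consider the chain that uses the entry row with probability $l$ and uses $R_\theta$ at $x_t$. Let $\varphi(l,\theta)$ be its surrogate value. Its stationary distribution satisfies $d(x_t)=l\mu\,d(y)$ and $d(y)\ge1/(2S)$. By performance difference, its gain is

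$$g+l\,d(y)(\theta\mu a-\omega).\tag{20}$$

For $\theta\le1$, this is at most $g$, with equality only if $l=0$. At $(l,\theta)=(1,2)$ it is at least $g+\chi/(8S)$, because $\mu a-1/m\ge\chi/4$.

For $v\in[0,1]$, let $(l,\theta)$ maximize $\varphi$ over $[0,1]\times[0,v]$, and call the maximum $U(v)$. As a policy of $M_2$, this point has optimality gap at least $\chi/(8S)$. Neither changing $l$ nor decreasing $\theta$ gives a first-order improvement. Its stationarity gap in $M_2$ is thus $(2-\theta)\max\{\partial_\theta\varphi,0\}$. The certificate forces

$$\partial_\theta\varphi(l,\theta)\ge\frac{\chi}{16S\Lambda}.$$

It follows that $\theta=v$. It also follows that the continuous function $U$ has lower right derivative at least $\chi/(16S\Lambda)$ on $[0,1)$. Hence $U(1)-U(0)\ge\chi/(16S\Lambda)$.

For $v\in\{0,1\}$, the maximizer is average-optimal in $M_v$, so (20) gives $l=0$. Thus $U(0)=\Psi(X_t)$ and $U(1)=\Psi(Y_t)$, which proves the lifting inequality.

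**Summing.** Combining the two steps for $t=0,\dots,T-1$ gives

$$1\ge\Psi(X_T)-\Psi(X_0)\ge\frac{T\chi}{16S\Lambda}.$$

Therefore

$$\Lambda\ge\frac{mq^{n-1}}{1600S}\ge\frac1{100}\Big(\frac m{16S}\Big)^{S-2}.\qquad\square$$

### D.2 The upper bound

This is a denominator argument of the kind used for Blackwell thresholds. We include it because Theorem 3 requires a certificate at every policy.

*Proof of the upper bound in Theorem 3.* Let $\pi^\star$ be a deterministic discounted-optimal policy. Put $\ell_\gamma=-A_\gamma^{\pi^\star}\ge0$ and $\ell=-A^{\pi^\star}$.

Fix one coordinate of the bias to zero and multiply the Poisson equations by $m$. The result is a nonsingular integer system whose rows have $\ell_1$ norm at most $3m$. By Hadamard's inequality and Cramer's rule, the gain and bias have a common denominator at most $(3m)^S$. Every nonzero entry of $\ell$ therefore has magnitude at least $\zeta=1/(m(3m)^S)$.

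Equation (5) and $H\le8$ give

$$\|\ell_\gamma-\ell\|_\infty\le(1-\gamma)(H+4H^2)\le264(1-\gamma)<\zeta/2 .$$

Hence $0\le\ell\le2\ell_\gamma$, and $\pi^\star$ is average-optimal. For any policy $\pi$, we have $(\ell_\gamma)_\pi=(I-\gamma P_\pi)(V_\gamma^\star-V_\gamma^\pi)$. By (6),

$$\Delta_r(\pi)=\langle\lambda^\pi,\ell\rangle\le2(1-\gamma)(d^\pi)^\top(V_\gamma^\star-V_\gamma^\pi)\le\frac{2S}{1-\gamma}\mathcal F_r(\pi).$$

The last coefficient equals $400S(3m)^{S+1}$. □
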